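# A short proof of the explicit overall risk minimization transductive bound

Claude

*Autonomous unpublished manuscript*

**Summary.** Decherchi, Gastaldo, Ridella and Zunino turned Vapnik's implicit transductive bound into a closed formula by means of a concentration inequality of Hush and Scovel. This note proves their theorem directly from the hypergeometric probabilities, with one estimate of an odds ratio and a one-line induction. The constants are preserved, the side condition is removed, and the conclusion is slightly stronger.

## 1 Introduction

A transductive learner receives a labelled training set together with an unlabelled working set, and is judged only on the latter. Vapnik [2, 3] bounded the working error in terms of the training error and of a hypergeometric tail, which has to be inverted numerically. Explicit bounds were given by Derbeko, El-Yaniv and Meir [4] and, in the form of Vapnik's own formula, by Decherchi, Gastaldo, Ridella and Zunino [1].

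Our purpose is to give a simpler proof of the main theorem of [1], without quoting any concentration inequality. Section 2 recalls the theorem and the available ways of proving it. Section 3 contains the whole proof. Section 4 compares the arguments and draws some consequences. The notation is as follows:

- $n=l+k$ patterns are split into $l\ge1$ training patterns and $k\ge1$ working patterns.
- For a rule $f(x,\alpha)$, $\alpha\in\Lambda$, the error frequencies on the two sets are $\nu$ and $\nu_\tau$.
- $m=l\nu+k\nu_\tau$ counts the errors of the rule on all the patterns, and $\nu_0=m/n$.
- Two rules are equivalent if they agree on all $n$ patterns, and $N_n$ is the number of classes.
- $G(n)$ is the growth function, that is, the maximum of $\ln N_n$ over samples of size $n$.
- $1-\delta$ is the confidence, with $0<\delta<1$.

## 2 Overall Risk Minimization Transduction

In Vapnik's Setting 1, the $n$ patterns and their labels are fixed, and the training set is a uniformly random subset of size $l$. Thus $m$ and $N_n$ are not random. We work in this setting. The results also hold for i.i.d. labelled patterns (Setting 2): a random permutation does not change the law of such a sample, so it suffices to condition on the sample before permuting it.

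The statement to be proved is the following.

**Theorem 2.1.** *(Theorem 3.1 in [1]) Suppose that $G(n)-\ln\delta>6$, and define $\varepsilon>0$ by*

$$\varepsilon^2=\frac{G(n)-\ln\delta+2}{2(lk)^2}\,n^3. \tag{1}$$

*Then, with probability at least $1-\delta$, all the rules satisfy*

$$\nu_\tau\le\nu+\frac{k\varepsilon^2}{2n}+\varepsilon\sqrt{\Big(\frac{k\varepsilon}{2n}\Big)^2+\nu+\frac1n}. \tag{2}$$

The difficulty lies in the tail of the number of training errors of a single rule. Two approaches to this tail are relevant here.

The first bounds the ratio of consecutive probabilities and passes from it to the ratio of consecutive tails. Vapnik used this idea for $l=k$ [3, Sec. 4.13], and Hush and Scovel [5] extended his argument to arbitrary sizes. The proof in [1] quotes the inequality of [5] and then maximizes the resulting expression over $m$, a step supported there by a plot. It also needs the deviation from the mean to be at least 2, which is the origin of the side condition.

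The second compares exponential moments with those of a binomial variable. It is due to Hoeffding [6], and Chvátal [7] gave an elementary version; see [8, Sec. 5.2] for an exposition. Applied with the $m$ errors in the role of the sample, it also yields Theorem 2.1. This is the simplest earlier route that we know.

The proof below takes its starting idea from the first approach, so [3] and [5] are the closest earlier work. The only analytic estimate it uses, $1/(s(1-s))\ge4$, is familiar from the proofs of Hoeffding's and Pinsker's inequalities.

## 3 Bound derivation

We prove a two-sided statement that contains Theorem 2.1.

**Theorem 3.1.** *(Explicit bound, with no side condition) For every $\varepsilon>0$,*

$$P\Big\{\exists\alpha\in\Lambda:\ |\nu-\nu_\tau|>\varepsilon\sqrt{\nu_0(1-\nu_0)}\Big\}<\exp\Big(G(n)+2-\frac{2\varepsilon^2(lk)^2}{n^3}\Big). \tag{3}$$

*In particular, for every $\delta\in(0,1)$ and $\varepsilon$ as in (1), with probability at least $1-\delta$ all the rules satisfy (2), even with the term $1/n$ deleted.*

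*Proof.* Fix a rule. If $m=0$ or $m=n$, then $\nu=\nu_\tau$ for every split, so assume $0<m<n$. The number $R$ of training errors has the law

$$p_r=P\{R=r\}=\binom mr\binom{n-m}{l-r}\Big/\binom nl .$$

Put $\mu=ml/n$ and $w=m(n-m)/n$. For an integer $r$, let

$$y=\frac rm,\qquad z=\frac{l-r}{n-m},\qquad\text{so that}\qquad y-z=\frac{r-\mu}{w}.$$

When $r=R$, the numbers $y$ and $z$ are the fractions of the misclassified and of the correctly classified patterns that fall in the training set. Both lie in $[0,1]$, hence $|R-\mu|\le w$.

*One step.* Let $r>\mu$ and $p_{r+1}>0$. Then $r<\min(m,l)$, so $0<z<y<1$ and $p_r>0$. We have

$$\frac{p_{r+1}}{p_r}=\frac{m-r}{r+1}\cdot\frac{l-r}{n-m-l+r+1}\le\frac{1-y}{y}\cdot\frac{z}{1-z}=\exp\Big(-\int_z^y\frac{ds}{s(1-s)}\Big)\le e^{-4(y-z)}. \tag{4}$$

Thus $p_{r+1}\le e^{-4(r-\mu)/w}\,p_r$ for every integer $r>\mu$, the case $p_{r+1}=0$ being trivial.

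*Induction.* For real $t\ge0$, summing over $r>\mu+t$ gives

$$P\{R-\mu>t+1\}\le e^{-4t/w}\,P\{R-\mu>t\}.$$

Exchanging the training and working sets changes the sign of $R-\mu$ and preserves $w$, so the same holds for $\mu-R$. Adding the two inequalities, we see that $F(t)=P\{|R-\mu|>t\}$ satisfies $F(t+1)\le e^{-4t/w}F(t)$. Therefore

$$F(t)\le e^{-2t(t-1)/w}\qquad(t\ge0).$$

Indeed, this is trivial for $0\le t\le1$, and it passes from $t$ to $t+1$ because $2t(t-1)+4t=2(t+1)t$. For $t<w$ we have $2t/w<2$, while for $t\ge w$ we have $F(t)=0$. In both cases

$$F(t)<e^{2-2t^2/w}. \tag{5}$$

*All the rules.* We have $\nu-\nu_\tau=\frac{n}{lk}(R-\mu)$ and $\nu_0(1-\nu_0)=w/n$. So the fixed rule has the deviation described in (3) exactly when $|R-\mu|>t$, where $t=\varepsilon\frac{lk}{n}\sqrt{w/n}$. For this choice, $t^2/w=\varepsilon^2(lk)^2/n^3$ does not depend on the rule. Summing (5) over the at most $e^{G(n)}$ equivalence classes proves (3).

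With $\varepsilon$ as in (1), the right side of (3) equals $\delta$. Write $\Delta=\nu_\tau-\nu$ and $c=k\varepsilon^2/(2n)$, and note that $\nu_0=\nu+k\Delta/n$. Outside the event in (3), every rule satisfies

$$\Delta^2\le\varepsilon^2\nu_0=\varepsilon^2\nu+2c\Delta,\qquad\text{hence}\qquad\Delta\le c+\sqrt{c^2+\varepsilon^2\nu}.$$

This is (2) without the term $1/n$. ∎

## 4 Valuation and comparison

The simplification with respect to [1, 5] comes from discarding the two terms $+1$ in the denominators of (4). What remains is an odds ratio that equals 1 exactly at the mean, whatever $l$ and $k$ are, and a single integral bounds it. The induction leaves an extra term $2t/w$ in the exponent, but this is at most 2 wherever the tail is nonzero. That is exactly the constant 2 in (1).

Since the induction runs over real $t$, the mean never has to be rounded. Since it starts from $F\le1$, it needs no minimal deviation, and it covers both tails without a factor 2. Finally $m$ cancels from the exponent, so there is nothing to maximize.

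The route of Hoeffding and Chvátal, when written out in full, has four stages:

1. The factorial moments are bounded by those of a binomial variable.
2. They are summed to bound the exponential moment.
3. Markov's inequality is applied and its parameter is optimized.
4. A second-order estimate brings the exponent to quadratic form.

Here these stages are replaced by line (4) and the induction, with no auxiliary distribution, no moments and no parameter to optimize. The union bound and the final quadratic inequality are common to all the proofs.

The gain is in the argument, and we do not claim that (5) improves the known tail inequalities. Hoeffding's bound is $F(t)\le2e^{-2t^2/m}$, which has a smaller prefactor but does not give the factor $1-\nu_0$ in (3). Essentially that factor can be obtained from [5], or from Serfling's martingale inequality [9].

Theorem 3.1 also recovers the other bounds of [1]. The two-sided estimate (11) of that paper follows from (3), because $\nu_0(1-\nu_0)\le\nu_0+1/n$. Its formulas (12) and (13), for classes of finite Vapnik–Chervonenkis dimension and for $k=l$, are written without the term $1/n$. Theorem 3.1 justifies them in that form, since $G(n)$ may be replaced in (1) by any upper bound.

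One can also keep the factor $1-\nu_0$ in the last step. With $q=k/n$, solving $\Delta^2\le\varepsilon^2(\nu+q\Delta)(1-\nu-q\Delta)$ gives, with the same $\varepsilon$ and the same confidence,

$$\nu_\tau\le\nu+\frac{q\varepsilon^2(1-2\nu)+\varepsilon\sqrt{q^2\varepsilon^2+4\nu(1-\nu)}}{2(1+q^2\varepsilon^2)}. \tag{6}$$

For example, take $l=k=1000$, $\delta=0.05$ and $\nu=0.2$, with 3 as the bound on $G(n)$. The right side of (2) is then about $0.288$, and that of (6) is about $0.276$.

## 5 Conclusions

The explicit transductive bound of [1] follows from one elementary fact: beyond the mean, the ratio of consecutive hypergeometric probabilities is at most an odds ratio. The resulting proof is self-contained, holds for all sample sizes and confidence levels, and replaces the normalization $\nu_0+1/n$ by the smaller $\nu_0(1-\nu_0)$. When $l$ and $k$ are very different, the estimate $s(1-s)\le1/4$ in (4) is wasteful, and this is the natural place to seek a sharper formula.
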